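# The Minimax Remainder in Semi-supervised D-Learning with Single-Index Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear treatment rules are easy to interpret but often misspecified, and unlabeled covariates can then help to estimate their coefficients. Li, Zhang and Zhou gave an asymptotically linear expansion for semi-supervised D-learning with single-index imputation, using $n$ labeled records, $N\gg n$ unlabeled records and a fixed number $p$ of covariates. We make the contribution of the unlabeled sample explicit and determine the smallest remainder that any estimator can achieve. We assume a known propensity score, sub-Gaussian covariates, marginal and conditional moment bounds, and a link function with $q\ge2$ derivatives. For every $N\ge0$ and $3\le p\le c_0n$, with $c_0$ a small constant, the minimax remainder for each linear contrast has order
$$\sqrt{p/n}+\sqrt{N/(n+N)}\,\eta_n .$$
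If the index has a regular density, then $\eta_n=n^{-q/\{2q+\max(1,\,2-2r)\}}$, where $r\in[0,1]$ measures the smoothness of a covariance conditional on the index. Without a density condition, $\eta_n=n^{-1/4}$ for every $q$. A new cross-fitted estimator attains these orders with no logarithmic factors.

**KEYWORDS**
Precision medicine, Direct learning, Semi-supervised inference, Estimated index, Minimax lower bound

## 1 | INTRODUCTION

Patients with the same diagnosis can respond very differently to a therapy. Precision medicine therefore looks for an individualized treatment regime (ITR), which chooses the treatment from the patient's covariates. Medical records supply covariates in large numbers, whereas validated treatments and outcomes are usually scarce.

Regimes can be learned by modeling the outcome, as in Q-learning [2], by modeling the treatment contrast, as in A-learning [3], or by weighted classification [4]. D-learning [5] regresses a transformed outcome on the covariates. With a linear decision class, its target is the best linear approximation to the conditional treatment effect. Under misspecification this target depends on the covariate law, so unlabeled records are informative.

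Chakrabortty and Cai [6] used such records in linear regression by smoothing along a few directions and then refitting the residuals. Semi-supervised methods for treatment regimes include [7–9]. The work closest to ours is that of Li, Zhang and Zhou [1], who smooth along the estimated decision function itself. They assume fixed dimension, bounded covariates, an index density bounded away from zero and $N\gg n$. Their Theorem 1 states a linear expansion with remainder
$$O_p\big(\sqrt{n/N}+n^{-(2q-3)/(4q+2)}\big).$$
Their Theorem 2 uses cross-validation to replace the second term by $n^{-q/(2q+1)}\sqrt{\log n}$.

Other work treats parts of this problem. Xu, Witten and Shojaie [10] develop first-order semi-supervised efficiency theory. Ying et al. [11] allow high dimension under sparsity, taking the imputation rate as an assumption. For supervised misspecified regression, Chang, Kuchibhotla and Rinaldo [12] obtain normal limits for $p=o(n^{2/3})$. The effect of smoothing on an estimated covariate is studied in [13–15]. We know of no published result that determines the best possible remainder in the expansion of [1].

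In this paper we determine it, under the assumptions of Section 3. The upper bound holds for every $N\ge0$ and for $p$ up to a small multiple of $n$, without sparsity. The lower bound holds for all estimators when $p\ge3$. Together they show that single-index imputation need not behave like one-dimensional smoothing. With a smooth link and a regular index density alone, the optimal exponent is $q/(2q+2)$, the exponent of two-dimensional regression. Half a derivative of a conditional covariance restores $q/(2q+1)$. Without a density condition the exponent is $1/4$.

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 treats weighting and adaptation, and Section 5 discusses limitations. The proofs are in the supporting information at the end.

## 2 | METHODOLOGY

### 2.1 | Preliminaries

Let $X=(1,X_1,\dots,X_p)^T$ be the covariates, $A\in\{-1,1\}$ the treatment and $Y$ the outcome. The propensity score $\pi(a,x)>0$ is known. We observe i.i.d. records $Z_i=(X_i,A_i,Y_i)$ for $i\le n$. Independently, we observe i.i.d. covariate vectors $X_i$ with the same law for $n<i\le M$, where $M=n+N$.

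Put $W=AY/\pi(A,X)$, which equals $2AY$ in the balanced trial of [1]. Under consistency and no unmeasured confounding, $E[W|X]$ is the conditional treatment effect. Assume that $\Gamma=E[XX^T]$ is invertible. D-learning targets the regime $\operatorname{sign}(x^T\beta_0)$, where $\beta_0=\Gamma^{-1}E[XW]$.

Following [1], define
$$S=X^T\beta_0,\qquad m(s)=E[W|S=s],\qquad \theta_0=\Gamma^{-1}E[X\{W-m(S)\}],$$
$$\nu(X)=m(S)+X^T\theta_0,\qquad \varphi(Z)=\Gamma^{-1}X\{W-\nu(X)\}.$$
We call $m$ the link. We do not assume that $E[W|X]=m(S)$. The nonlinear part of the imputation is $\gamma(X)=\nu(X)-S$, and it satisfies $E[X\gamma(X)]=0$.

The expansion of interest has leading term
$$\mathbb L=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+\frac{\sqrt n}{M}\sum_{i=1}^M\Gamma^{-1}X_i\gamma(X_i).\tag{1}$$
The first sum is the one in [1]. The second is negligible when $N\gg n$, and keeping it allows arbitrary $N$. For $v\ne0$ and an estimator $T$ of $v^T\beta_0$, define the standardized remainder
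$$R(T)=\frac{\sqrt n\,(T-v^T\beta_0)-v^T\mathbb L}{(v^T\Gamma^{-1}v)^{1/2}}.\tag{2}$$

### 2.2 | Semi-supervised D-Learning

Fix an integer $q\ge2$. Write $\kappa(s)=(1+s^2)^{1/2}$ and, for $g\in C^q(\mathbb R)$,
$$\|g\|_{(q)}=\max_{0\le j\le q}\sup_s e^{-|s|}|g^{(j)}(s)|.$$
Assign record $i$ to fold $k(i)=i \bmod 4$. Let $P_{n,k}$ denote the average over the labeled records of fold $k$, with fold numbers read modulo 4. The inverse of a singular matrix is set to zero. For each $k$ we carry out three steps on three different folds, in the spirit of [16].

*Index.* Draw independent angles $\phi_i$ with density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Put $z_i=2\exp(\sqrt{-1}\,\phi_i)$ and
$$\tilde\beta_k=\operatorname{Re}\big\{(P_{n,k+1}\,zXX^T)^{-1}P_{n,k+1}\,zXW\big\}.\tag{3}$$
The weights satisfy $Ez=1$ and $Ez^j=0$ for $j\ge2$. They remove the bias of least squares, which can be of order $p/n$ [12]. Complex variables were used for bias removal by Stefanski [17], and real reweighting was used against inversion bias in [18].

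*Link.* Let $\hat m_k$ be a measurable choice of $g$ that minimizes, to within $1/n$, the convex criterion
$$P_{n,k+2}\big[\kappa(X^T\tilde\beta_k)^2\{W-g(X^T\tilde\beta_k)\}^2\big]+\lambda\|\kappa g\|_{(q)}^2.\tag{4}$$
The value of $\lambda$ is given in Section 3.

*Refitting.* As in [1,6], regress the residuals on $X$:
$$\hat\Omega_k=(P_{n,k+3}XX^T)^{-1},\qquad \hat\theta_k=\hat\Omega_kP_{n,k+3}X\{W-\hat m_k(X^T\tilde\beta_k)\}.$$
Set $\hat\nu_k(x)=\hat m_k(x^T\tilde\beta_k)+x^T\hat\theta_k$ and $\hat\gamma_k(x)=\hat\nu_k(x)-x^T\tilde\beta_k$.

The final estimator has the usual augmented one-step form (compare [10,11]):
$$\hat\beta=\frac1n\sum_{i=1}^n\Big[\tilde\beta_{k(i)}+\hat\Omega_{k(i)}X_i\{W_i-\hat\nu_{k(i)}(X_i)\}\Big]+\frac1M\sum_{i=1}^M\hat\Omega_{k(i)}X_i\hat\gamma_{k(i)}(X_i).\tag{5}$$

## 3 | THEORETICAL RESULTS

Fix $\alpha>2$ and $L\ge1$.

**Assumption 1.** For every $u$ with $u^T\Gamma u=1$:

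(i) $E\exp\{(u^TX)^2/L\}\le2$ and $E|W|^\alpha\le L$.

(ii) $E[(u^TX)^2|S]\le L\kappa(S)^2$ and $\operatorname{Var}(W|S)\le L\kappa(S)^2$.

(iii) $m$ has a version in $C^q(\mathbb R)$ with $|m^{(j)}(s)|\le Le^{|s|/2}$ for $0\le j\le q$.

**Assumption 2.** $S$ has a density $f$, and every $s$ lies in an interval of length $1/L$ on which $f\ge f(s)/L$.

Put $\xi(s)=\Gamma^{-1/2}\operatorname{Cov}(X,W|S=s)$. This vector vanishes when the single-index model is correct. It plays the role of the index bias in [14].

**Assumption 3.** For a given $r\in[0,1]$ and each $h\in(0,1]$, there is a locally absolutely continuous vector function $\zeta_h$ such that
$$\int\big\{\|f\xi-\zeta_h\|^2+h^2\|\zeta_h'\|^2\big\}\frac{\kappa^2}{f}\,ds\le Lh^{2r}.$$
Here $0/0=0$ and $a/0=\infty$ for $a>0$.

Assumption 3 says that $f\xi$ has $r$ derivatives in a weighted mean-square sense. Let $\mathcal P_*$ be the class of laws satisfying Assumption 1, and $\mathcal P_r$ the class satisfying all three assumptions. Define
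$$\eta_n=\begin{cases}n^{-1/4}&\text{for }\mathcal P_*,\\ n^{-q/(2q+2-2r)}&\text{for }\mathcal P_r,\ 0\le r\le1/2,\\ n^{-q/(2q+1)}&\text{for }\mathcal P_r,\ 1/2\le r\le1,\end{cases}$$
and
$$\lambda=\eta_n^2+\frac pn,\qquad \rho=\sqrt{\frac pn}+\sqrt{\frac NM}\,\eta_n.$$

Positive constants $c,C,c_0$ depend only on $(q,\alpha,L,r)$. All $O_p$ statements refer to $n\to\infty$. They are uniform over the class, over $v$, over $N\ge0$ and over $1\le p\le c_0n$.

*Remark 1.* Assumption 1 allows discrete covariates, and Assumption 2 allows a Gaussian index. Since $\|\xi\|\le L\kappa^2$ by Cauchy–Schwarz, Assumption 3 with $r=0$ follows from the other two after enlarging $L$: take $\zeta_h=0$.

Now fix a law satisfying the conditions of [1], whose index support $\mathcal S$ is a finite union of nondegenerate intervals. Assumptions 1 and 2 hold for some $L$, once $m$ is extended by a smooth cutoff. Condition (vi) of [1] requires $E[X|S]$ and $E[XY|S]$ to be continuously differentiable. If it is read with the smoothed response $W$ in place of $Y$, then $f\xi$ is Lipschitz on $\mathcal S$. In that case $\zeta_h=f\xi\min\{1,\operatorname{dist}(s,\mathcal S^c)/h\}$ verifies Assumption 3 with $r=1/2$.

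Two lemmas control the preliminary estimators.

**Lemma 1.** *There is $c_0>0$ such that, under Assumption 1(i) and $p\le c_0n$,*
$$E\big[(\tilde\beta_k-\beta_0)(\tilde\beta_k-\beta_0)^T1_{\mathcal G}\big]\preceq C\,\Gamma^{-1}/n.$$
*Here $\mathcal G$ is an event determined by the labeled records of fold $k+1$ and their weights, with $P(\mathcal G^c)\le Ce^{-cn}$.*

**Lemma 2.** *On $\mathcal P_*$ and on each $\mathcal P_r$, for $p\le c_0n$,*
$$\sup_{u^T\Gamma u=1}E_X\big[(u^TX)^2\{\hat\gamma_k(X)-\gamma(X)\}^2\big]=O_p(\eta_n^2+p/n),$$
*where $E_X$ integrates over a new covariate vector.*

*Remark 2.* Lemma 1 is a tool, and we claim no priority for it. Any index estimator with the same property can replace (3), and ordinary least squares suffices for fixed $p$. The main point of Lemma 2 is that its two errors add. The index error has norm of order $\sqrt{p/n}$, but only its component along $\xi(s)$ is amplified by smoothing. That component has order $n^{-1/2}$.

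**Theorem 1.** *On $\mathcal P_*$ and on each $\mathcal P_r$, for every $N\ge0$ and $p\le c_0n$, the estimator (5) satisfies*
$$R(v^T\hat\beta)=O_p\Big(\sqrt{\frac pn}+\sqrt{\frac N{n+N}}\,\eta_n\Big).$$

**Theorem 2.** *Let $L$ exceed a constant depending only on $(q,\alpha)$, and let $\mathcal P$ be $\mathcal P_*$ or any $\mathcal P_r$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, $N\ge0$, $p\ge3$ and $v\neq0$,*
$$\inf_T\sup_{P\in\mathcal P}P\big\{|R(T)|\ge c\min(\rho,1)\big\}\ge c.$$
*The infimum is over all estimators, including randomized ones. The bound already holds for balanced trials with Gaussian noise and a known covariate law.*

These theorems also settle the expansion in the form used in [1]. Let $R^\circ(T)$ be defined as in (2), keeping only the first sum of (1).

**Corollary 1.** *Under the conditions of Theorem 1,*
$$R^\circ(v^T\hat\beta)=O_p\big(\sqrt{n/M}+\sqrt{p/n}+\eta_n\big).$$
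*If also $p\ge3$, $L$ is as in Theorem 2 and $v^T\beta_0$ is the intercept, then this order is minimax over the class.*

*Remark 3.* For $q=2$, fixed $p$ and $N\gg n$, the remainders apart from $\sqrt{n/N}$ are as follows.

| Result | Conditions | Remainder |
|---|---|---|
| Theorem 1 of [1] | those of [1] | $n^{-1/10}$ |
| Theorem 2 of [1] | those of [1] | $n^{-2/5}\sqrt{\log n}$ |
| This paper | Assumptions 1–3, $r\ge1/2$ | $n^{-2/5}$, minimax |
| This paper | Assumptions 1–2 | $n^{-1/3}$, minimax |
| This paper | Assumption 1 | $n^{-1/4}$, minimax |

For every $q$, our rate at $r=0$ is polynomially faster than that of Theorem 1 of [1]. The removal of the logarithm from their Theorem 2 uses the reading of condition (vi) in Remark 1. With $Y$ as printed, we obtain only $r=0$. In our classes this distinction is necessary: the Gaussian laws that give the lower bound at $r=0$ have $E[X|S]$ linear and $E[XY|S]=0$.

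We turn to variance estimation. Put $w=v^T\Gamma^{-1}X$ and $\hat w_i=v^T\hat\Omega_{k(i)}X_i$. The variance of $v^T\mathbb L$ is
$$\sigma_v^2=\frac NM E[w^2\{W-\nu(X)\}^2]+\frac nM E[w^2(W-S)^2].$$
We estimate it by
$$\hat\sigma_v^2=\frac1n\sum_{i=1}^n\hat w_i^2\Big[\frac NM\{W_i-\hat\nu_{k(i)}(X_i)\}^2+\frac nM(W_i-X_i^T\tilde\beta_{k(i)})^2\Big].$$

**Corollary 2.** *Under the conditions of Theorem 1, suppose that $p=o(n)$ and that $\sigma_v^2/(v^T\Gamma^{-1}v)$ is bounded away from zero. Then $\sqrt n\,v^T(\hat\beta-\beta_0)/\hat\sigma_v\xrightarrow{d}N(0,1)$, for any sequence $N$.*

## 4 | EXTENSIONS

### 4.1 | Efficiency

The weighting idea of [6], also used in [1], carries over to $p=o(n)$. Normalize $v^T\Gamma^{-1}v=1$. For $t\in[0,1]$, replace $\hat\gamma_k$ by $t\hat\gamma_k$ and $\hat\nu_k$ by $x^T\tilde\beta_k+t\hat\gamma_k$, and make the same replacements in the population. This defines $\hat\beta(t)$, $\mathbb L(t)$, $\sigma_v^2(t)$ and $\hat\sigma_v^2(t)$. The bounds in Section S4 hold uniformly in $t$.

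Let $t^*$ and $\hat t$ minimize $\sigma_v^2(t)$ and $\hat\sigma_v^2(t)$ over $[0,1]$. The quadratic $\sigma_v^2(t)$ has leading coefficient $b=(N/M)E(w\gamma)^2$, so
$$b(\hat t-t^*)^2\le\sigma_v^2(\hat t)-\sigma_v^2(t^*)=o_p(1).$$
The slope of $v^T\mathbb L(t)$ in $t$ has mean zero and variance $b$. Hence $v^T\mathbb L(\hat t)-v^T\mathbb L(t^*)=o_p(1)$. If $\sigma_v(t^*)$ is bounded away from zero, then $\sqrt n\,v^T\{\hat\beta(\hat t)-\beta_0\}/\sigma_v(t^*)$ is asymptotically standard normal. The variance $\sigma_v^2(t^*)$ is at most both $\sigma_v^2$ and the supervised variance $\sigma_v^2(0)$.

### 4.2 | Adaptation

The penalty in (4) depends on the class. Suppose instead that a bound $K\ge\|\kappa m\|_{(q)}$ is known; Assumption 1(iii) gives one depending only on $q$ and $L$. Drop the penalty and minimize subject to $\|\kappa g\|_{(q)}\le K$. Section S3 proves Lemma 2 for this version as well, with constants that also depend on $K$. One estimator then attains the order in Theorem 1 simultaneously on $\mathcal P_*$ and on every $\mathcal P_r$.

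## 5 | DISCUSSION

The optimal remainder has two sources. The term $\sqrt{p/n}$ is present even in a correct linear model. The other term is the cost of learning the imputation, and it depends on the geometry of the misspecification as well as on the smoothness of the link.

The upper bound concerns the estimator (5), not the kernel estimators of [1]. Optimality refers to the remainder around (1), and we do not claim that $\varphi$ is semiparametrically efficient. Unknown propensity scores and links with fewer than two derivatives are not covered. We have not studied finite-sample performance numerically.

## SUPPORTING INFORMATION

### S1 | Conventions and an empirical process bound

The estimator is equivariant under invertible linear maps of $X$. In S1–S4 we therefore take $\Gamma=I$ and $\|v\|=1$. The constant function is then $u^TX$ for some unit vector $u$. Put $e=W-S$ and $\varepsilon=W-m(S)$.

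Since $\|\beta_0\|+\|\theta_0\|\le C$, the index $S$ is sub-Gaussian, and $e,\varepsilon,\gamma$ have bounded moments of order $\alpha$. Let $\alpha'=(2+\alpha)/2$. By Hölder's inequality, the moments of order $\alpha'$ stay bounded after multiplication by a fixed number of factors $u^TX$ or $\exp|u^TX|$ with $\|u\|\le C$. We use this repeatedly.

In S1–S3, $P_n$ is the average over the fold in use, and we write $n$ for its size, which changes only constants. The operator $P$ integrates over a new record. Write $\|g\|_n^2=P_ng(S)^2$ and $\|g\|_P^2=Pg(S)^2$.

Bernstein's inequality on a $1/4$-net of the sphere [19, Section 4.6] gives, with probability at least $1-Ce^{-t}$,
$$\|P_nzXX^T-I\|\le C\Big(\sqrt{\frac{p+t}n}+\frac{p+t}n\Big).\tag{6}$$
This holds for $z\equiv1$, and for the weights in (3) by treating real and imaginary parts separately. With one observation it gives $P\{\|X\|^2>C(p+t)\}\le Ce^{-t}$.

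The next lemma uses cells that widen in the tails, as in [20], and the offset symmetrization of [21].

**Lemma S1.** *Let $\lambda_0=n^{-2q/(2q+1)}$. The following bounds hold simultaneously for all $g$ with $\|g\|_{(q)}<\infty$.*

*(a) Let $(S_i,\epsilon_i)$ be i.i.d. with $E[\epsilon|S]=0$ and $E[\epsilon^2|S]\le Ce^{2|S|}$. There are $U_1,U_2\ge0$ with $E(U_1^2+U_2)\le C\lambda_0$ such that*
$$|P_n\epsilon g(S)|\le U_1\|g\|_n+U_2\|g\|_{(q)}.$$

*(b) $\|g\|_P^2\le2\|g\|_n^2+O_p(\lambda_0)\|g\|_{(q)}^2$.*

*Proof.* (a) Cut $\mathbb R$ into $2J$ cells at the points where $e^{-4|s|}=j/J$, $j=1,\dots,J$. On each cell, let $\Pi_Jg$ be the Taylor polynomial of degree $q-1$ at the endpoint nearest zero. A point $s$ is within $e^{4|s|}/J$ of that endpoint. Hence
$$\|g-\Pi_Jg\|_n\le\Lambda J^{-q}\|g\|_{(q)},\qquad \Lambda^2=P_ne^{(8q+2)|S|},\qquad E\Lambda^2\le C.$$

Let $V_J$ be the empirical norm of the least squares projection of $(\epsilon_i)$ on these piecewise polynomials. Then
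$$E[V_J^2|S_1,\dots,S_n]\le\frac Cn\sum_{\text{cells }I}\max_{i:S_i\in I}e^{2|S_i|}.$$
The bounded cells contribute at most $2\sum_{j\le J}(J/j)^{1/2}\le4J$ to the sum. The two unbounded cells contribute at most $2E\max_ie^{2|S_i|}\le Cn^{1/(2q+1)}$ in expectation. Thus $EV_J^2\le CJ/n$ for $J\ge J_0=\lceil n^{1/(2q+1)}\rceil$.

The partitions for $J_l=2^lJ_0$ are nested. Telescoping along them gives the claimed inequality with $U_1=V_{J_0}$ and $U_2=C\Lambda\sum_{l\ge0}J_l^{-q}V_{J_l}$. Finally, $EU_1^2\le C\lambda_0$ and $EU_2\le Cn^{-1/2}J_0^{1/2-q}\le C\lambda_0$.

(b) Let $P_n'$ be an independent copy of $P_n$. Then
$$P_n'g^2-2P_ng^2=\tfrac32(P_n'-P_n)g^2-\tfrac12(P_n'+P_n)g^2.$$
Jensen's inequality and symmetrization with random signs $\sigma_i$ give
$$E\sup_{\|g\|_{(q)}\le1}(Pg^2-2P_ng^2)\le E\sup_{\|g\|_{(q)}\le1}P_n(3\sigma g^2-g^2).$$
Apply (a) with $\epsilon=\sigma\cosh S$ to the function $g^2/\cosh$. This function has $(q)$-norm at most $C$ and is bounded by $2|g|$. The right side is therefore at most
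$$E\sup_{x\ge0}(6U_1x-x^2+CU_2)\le C\lambda_0.$$
The supremum on the left is nonnegative, so Markov's inequality and homogeneity finish the proof. ∎

### S2 | Proof of Lemma 1

Put $\hat\Gamma=P_nzXX^T$ and $\Delta_z=\hat\Gamma^{-1}P_nzXe$. Define $\hat\Gamma_{-i}$ and $\Delta_{-i}$ by setting $z_i=0$. Consider the events
$$\mathcal G=\{\|\hat\Gamma-I\|\le\tfrac14,\ \max_i\|X_i\|^2\le n/8\},$$
$$\mathcal G_i=\{\|\hat\Gamma_{-i}-I\|\le\tfrac12\},\qquad \mathcal G_i'=\mathcal G_i\cap\{\|X_i\|^2\le n/8\}.$$
Then $\mathcal G\subset\mathcal G_i'$. By (6), $P(\mathcal G^c)\le Ce^{-cn}$ for small $c_0$.

On $\mathcal G_i$, the matrix $Q_i=\hat\Gamma_{-i}^{-1}$ has norm at most 2. On $\mathcal G_i'$, the number $a_i=X_i^TQ_iX_i/n$ satisfies $|a_i|\le1/4$, and the Sherman–Morrison formula gives
$$\hat\Gamma^{-1}X_i=\frac{Q_iX_i}{1+z_ia_i},\qquad \Delta_z-\Delta_{-i}=\frac{z_iQ_iX_i(e_i-X_i^T\Delta_{-i})}{n(1+z_ia_i)}.\tag{7}$$
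Fix a real unit vector $u$ and let $F=u^T\Delta_z1_{\mathcal G}$.

*Mean.* By (7),
$$EF=\frac1n\sum_iE\Big[\frac{z_i}{1+z_ia_i}\,u^TQ_iX_ie_i\,1_{\mathcal G}\Big].$$
On $\mathcal G_i'$ the factor multiplying the indicator is at most $8\|X_i\||e_i|$ in modulus. Replacing $\mathcal G$ by $\mathcal G_i'$ thus costs $C\sqrt p\,e^{-cn}$. The event $\mathcal G_i'$ does not involve $z_i$, and
$$E_{z_i}\frac{z_i}{1+z_ia_i}=\sum_{j\ge0}(-a_i)^jEz_i^{j+1}=1.$$
After this integration, replacing $\mathcal G_i'$ by $\mathcal G_i$ has the same cost. What remains is $E[u^TQ_i1_{\mathcal G_i}]E[Xe]=0$. Hence $|EF|^2\le C/n$.

*Variance.* The variable $F_i=u^T\Delta_{-i}1_{\mathcal G_i}$ does not involve record $i$ or its weight. The Efron–Stein inequality [22, Theorem 3.1] gives $E|F-EF|^2\le\sum_iE|F-F_i|^2$. Since the vectors $z_jX_je_j$ are independent and centered, $E\|\Delta_{-i}\|^21_{\mathcal G_i}\le Cp/n$. Using (7) and conditioning on the other records,
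$$E|F-F_i|^21_{\mathcal G}\le Cn^{-2}\big(1+E\|\Delta_{-i}\|^21_{\mathcal G_i}\big)\le Cn^{-2}.$$
Off $\mathcal G$ we have $|F-F_i|\le4P_n(\|X\||e|)$, whose $L^{\alpha'}$ norm is at most $C\sqrt p$. By Hölder's inequality this part contributes at most $Cpe^{-cn}$ for each $i$. Therefore $E|F|^2\le C/n$. Since $\tilde\beta_k-\beta_0=\operatorname{Re}\Delta_z$ on $\mathcal G$, the lemma follows. ∎

### S3 | Proof of Lemma 2

Drop the subscript $k$. Write $\Delta=\tilde\beta-\beta_0$, $D=X^T\Delta$ and $\hat S=S+D$. Lemma 1 gives $\|\Delta\|^2=O_p(p/n)=O_p(1)$. Conditioning on $\Delta$, for each fixed $b$,
$$(P_n+P)\big[(1+\varepsilon^2)D^2e^{b|S|+b|D|}\big]=O_p(p/n).\tag{8}$$

Define $\mathcal N(H)^2=P_nH(\hat S)^2+\lambda\|H\|_{(q)}^2$. The $O_p$ factors below do not depend on $H$. We have
$$|H(\hat S)-H(S)|\le\|H\|_{(q)}|D|e^{|S|+|D|}$$
and $\lambda\ge\lambda_0+p/n$. So (8) and Lemma S1(b) imply
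$$\|H\|_n+\|H\|_P\le O_p(1)\,\mathcal N(H).\tag{9}$$

**Step 1: the score.** Put $G=\kappa H$. We show that
$$|P_n\{W-m(\hat S)\}G(\hat S)|\le O_p(\sqrt\lambda)\,\mathcal N(H).\tag{10}$$
Note that $|G^{(j)}(s)|\le C\|H\|_{(q)}e^{2|s|}$ for $j\le2$, and that $\lambda\|H\|_{(q)}\le\sqrt\lambda\,\mathcal N(H)$. The average in (10) is the sum of
$$I_1=P_n\{m(S)-m(\hat S)\}\kappa(\hat S)H(\hat S),\qquad I_2=P_n\varepsilon\kappa(S)H(S),$$
$$I_3=P_n\varepsilon\{G(\hat S)-G(S)-DG'(S)\},$$
$$I_4=(P_n-P)\varepsilon DG'(S),\qquad I_5=P\varepsilon DG'(S).$$

The bound for $I_1$ follows from Cauchy–Schwarz and (8). The bound for $I_2$ follows from Lemma S1(a) and (9). Taylor's theorem and (8) give $|I_3|\le O_p(p/n)\|H\|_{(q)}$.

For $I_4$, write $G'(S)=G'(0)+\int G''(t)\chi_t(S)\,dt$, where $\chi_t(S)=1\{0<t<S\}-1\{S<t<0\}$. For bounded $\Delta$, the sub-Gaussian tail of $S$ gives
$$E\big[|(P_n-P)\varepsilon D\chi_t(S)|\,\big|\,\Delta\big]\le Cn^{-1/2}\|\Delta\|e^{-3|t|}.$$
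Likewise $(P_n-P)\varepsilon D=O_p(n^{-1/2}\|\Delta\|)$. Integrating against $e^{2|t|}$ yields $|I_4|\le O_p(\sqrt p/n)\|H\|_{(q)}$, which suffices.

It remains to bound $I_5=P\{\Delta^T\xi(S)G'(S)\}$. This is the only term that depends on the class.

*The class $\mathcal P_*$.* Since $P\|\xi\|^2\le C$, Lemma 1 gives $P(\Delta^T\xi)^2=O_p(1/n)$. Thus $|I_5|\le O_p(n^{-1/2})\|H\|_{(q)}$, and $n^{-1/2}\le\lambda$.

*The class $\mathcal P_r$.* The classes decrease in $r$, so we may assume $r\le1/2$. Take $h=\eta_n^{1/q}$, which is at most $1/L$ for large $n$. By Assumption 2, each $s$ lies in an interval $I$ of length $h$ on which $f\ge f(s)/L$.

Polynomials $Q$ of degree below $q$ satisfy $|Q'(s)|^2\le Ch^{-3}\int_IQ^2$, by rescaling and equivalence of norms. Applying this to the Taylor polynomial of $H$ at $s$ gives
$$f(s)H'(s)^2\le Ch^{-3}\int_{s-h}^{s+h}H^2f+Ch^{2q-2}\|H\|_{(q)}^2e^{2|s|}f(s).$$
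Integrating in $s$,
$$\|H'\|_P\le Ch^{-1}\big(\|H\|_P+\eta_n\|H\|_{(q)}\big).\tag{11}$$

Next, put
$$B^2=\int\big[\{\Delta^T(f\xi-\zeta_h)\}^2+h^2(\Delta^T\zeta_h')^2\big]\frac{\kappa^2}f.$$
Lemma 1 and Assumption 3 give $EB^21_{\mathcal G}\le Ch^{2r}/n\le Ch^2\eta_n^2$. By Cauchy–Schwarz, $\zeta_hG$ and its derivative are integrable. Integration by parts therefore gives
$$I_5=\int\Delta^T(f\xi-\zeta_h)G'-\int\Delta^T\zeta_h'\,G.$$
Using $|G'|\le\kappa(|H|+|H'|)$, and then (11) and (9),
$$|I_5|\le B\big(\|H'\|_P+2h^{-1}\|H\|_P\big)\le O_p(\eta_n)\,\mathcal N(H).$$
This proves (10).

**Step 2: the link.** Take $H=\kappa(\hat m-m)$ and compare the criterion (4) at $\hat m$ and at $m$. Since $\|\kappa m\|_{(q)}\le C$,
$$P_nH(\hat S)^2+\lambda\|\kappa\hat m\|_{(q)}^2\le2P_n\{W-m(\hat S)\}G(\hat S)+C\lambda.$$
The constrained estimator of Section 4.2 satisfies the same inequality, because $\|\kappa\hat m\|_{(q)}\le K$.

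By (10), $\mathcal N(H)^2\le O_p(\sqrt\lambda)\mathcal N(H)+C\lambda$, so $\mathcal N(H)=O_p(\sqrt\lambda)$. Hence $\|H\|_P^2=O_p(\lambda)$ and $|\hat m'(s)|\le O_p(1)e^{|s|}$.

Let $d(X)=\hat m(\hat S)-m(S)$, and split it as $\{\hat m(\hat S)-\hat m(S)\}+H(S)/\kappa(S)$. Use the derivative bound on the first part and Assumption 1(ii) on the second. This gives
$$\sup_{\|u\|=1}P[(u^TX)^2d^2]\le O_p(p/n)+2L\|H\|_P^2=O_p(\lambda).\tag{12}$$
In particular, $Pd^2=O_p(\lambda)$.

**Step 3: refitting.** By (6), $\|\hat\Omega-I\|=O_p(\sqrt{p/n})$. With probability tending to one, on the refitting fold,
$$\hat\theta-\theta_0=\hat\Omega P_nX(W-\nu-d).$$
Given the earlier folds, this average has mean $-P(Xd)$, whose squared norm is at most $Pd^2$. By (12), its covariance has trace $O_p(p/n)$. Thus $\|\hat\theta-\theta_0\|^2=O_p(\lambda)$. The identity $\hat\gamma-\gamma=d+X^T(\hat\theta-\theta_0-\Delta)$ completes the proof. ∎

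### S4 | Proofs of Theorem 1 and Corollary 2

Put $\ell_i=\sqrt n\,(1\{i\le n\}/n-1/M)$. Direct calculation gives
$$\sum_{i\le M}\ell_i^2=\frac NM,\qquad\Big|\sum_{k(i)=k}\ell_i\Big|\le\frac2{\sqrt n},$$
$$v^T\mathbb L=\frac1{\sqrt n}\sum_{i\le n}w_ie_i-\sum_{i\le M}\ell_iw_i\gamma(X_i).\tag{13}$$
With $\Delta_k=\tilde\beta_k-\beta_0$, we therefore have $R(v^T\hat\beta)=\sum_k(R_{1k}-R_{2k})$, where
$$R_{1k}=\frac1{\sqrt n}\sum_{i\le n,\,k(i)=k}\{v^T\Delta_k+\hat w_i(e_i-X_i^T\Delta_k)-w_ie_i\},$$
$$R_{2k}=\sum_{k(i)=k}\ell_i\{\hat w_i\hat\gamma_k(X_i)-w_i\gamma(X_i)\}.$$

Fix $k$ and condition on the other folds and their weights. By (6) and Lemmas 1 and 2,
$$P\{\hat w(e-X^T\Delta_k)-we\}^2=O_p(p/n),\qquad P(\hat w\hat\gamma_k-w\gamma)^2=O_p(\lambda).\tag{14}$$

The conditional variance of $R_{1k}$ is thus $O_p(p/n)$. Its conditional mean is at most $\sqrt n\,|v^T(I-\hat\Omega_k)\Delta_k|$ in absolute value. The matrix $\hat\Omega_k$ is independent of the index fold, so Lemma 1 gives
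$$E\big[n\{v^T(I-\hat\Omega_k)\Delta_k\}^21_{\mathcal G}\,\big|\,\hat\Omega_k\big]\le C\|I-\hat\Omega_k\|^2=O_p(p/n).$$
Hence $R_{1k}=O_p(\sqrt{p/n})$.

The conditional second moment of $R_{2k}$ is at most $(N/M+4/n)\,O_p(\lambda)=O_p(\rho^2)$. This proves Theorem 1. ∎

For Corollary 2, note that $\rho\to0$. The variable $v^T\mathbb L$ is a sum of independent centered terms. They equal $n^{-1/2}w\{W-\nu+(n/M)\gamma\}$ for labeled records and $(\sqrt n/M)w\gamma$ for unlabeled records. Their variances sum to $\sigma_v^2$, and their absolute moments of order $\alpha'$ sum to $O(n^{1-\alpha'/2})$. Lyapunov's theorem applies.

By (14) and Markov's inequality, replacing the fitted quantities in $\hat\sigma_v^2$ by their targets changes it by $o_p(1)$. The remaining summands have bounded moments of order $\alpha'/2>1$. The weak law of large numbers gives $\hat\sigma_v^2-\sigma_v^2=o_p(1)$. ∎

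### S5 | Proof of Theorem 2

In every construction, $A$ is a fair sign and $Y=A\{\tau(X)+\epsilon\}/2$. Here $\epsilon\sim N(0,1)$, and $X,A,\epsilon$ are independent. Thus $W=\tau(X)+\epsilon$, and $A$ carries no information. All designs have $\Gamma=I$ and are uniformly sub-Gaussian. We take $\|v\|=1$.

Write $\beta_P,\gamma_P$ for the targets under $P$. By (13), $R(T)=\Xi_P-\hat\Xi$, where $\hat\Xi$ is a statistic and
$$\Xi_P=\frac1{\sqrt n}\sum_{i\le n}(w_iX_i-v)^T\beta_P+\sum_{i\le M}\ell_iw_i\gamma_P(X_i).\tag{15}$$
It suffices to show that no statistic can predict $\Xi_P$, treating the two terms of $\rho$ separately. We use three facts.

**(F1)** For two laws with Kullback–Leibler divergence $K$, the error probabilities of any test sum to at least $e^{-K}/2$ [23, Theorem 2.2].

**(F2)** Suppose that $Ewg=0$, $|g|\le C\eta_n$ and $Ew^2g^2\ge c\eta_n^2$. Put $b_n=\sqrt{N/M}\,\eta_n$. Then $Q=\sum\ell_iw_ig(X_i)$ satisfies $EQ^2\ge cb_n^2$ and $EQ^4\le Cb_n^4$. The Paley–Zygmund inequality gives $P(|Q|\ge cb_n)\ge c$.

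**(F3)** In Steps 3 and 5 below, $E[w^2|S=s]=(v_0+v_Ss)^2+1-v_0^2-v_S^2$, where $v_0=Ew$ and $v_S=EwS$. Its integral over a set $B\subset[-1,1]$ of measure at least $c$ is bounded below. Indeed, the Gram matrix of $(1,s)$ on $B$ has trace at most 4 and determinant at least $|B|^4/12$.

**Step 1: the dimension term.** Let $X_1,\dots,X_p$ be independent standard normal, and put $p'=\min(p-1,\lfloor n/100\rfloor)$. Let $O$ have $p'$ orthonormal columns that are orthogonal to $v$ and to the intercept axis. Take
$$\tau(X)=X_1+X^TOb,\qquad b\sim N(0,I_{p'}/n).$$
With prior probability $1-o(1)$, we have $\|b\|\le1/2$. Then $m(s)=s$, $\xi=0$ and $\gamma=0$, and $S$ is centered normal with standard deviation in $[1/2,3/2]$. Assumption 2 holds with intervals extending from $s$ toward zero. So the law belongs to every class.

Let $\mathbf V$ have rows $X_i^TO$, $i\le n$, and let $\mathbf w=(w_i)_{i\le n}$. These are independent. Up to a statistic, $\Xi_P=n^{-1/2}\mathbf w^T\mathbf Vb$.

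The posterior of $b$ is Gaussian with covariance $(nI+\mathbf V^T\mathbf V)^{-1}$. With probability $1-o(1)$, we have $\|\mathbf V\|\le2\sqrt n$. The posterior variance of $\Xi_P$ is then at least $\|\mathbf V^T\mathbf w\|^2/(5n^2)$. Now $\|\mathbf V^T\mathbf w\|^2/\|\mathbf w\|^2\sim\chi^2_{p'}$, and $\|\mathbf w\|^2/n\to1$ in probability. Hence the posterior variance exceeds $cp'/n$ with probability at least $c$.

A Gaussian variable differs from any constant by at least one standard deviation with probability at least $0.3$. This gives the lower bound $c\min(1,\sqrt{p/n})$. For the remaining steps we may therefore assume $b_n\ge K_0n^{-1/2}$, with $K_0$ a large constant.

**Step 2: a two-point argument.** Suppose that $P$ and $P'$ in the class have the same covariate law and satisfy
$$\tau_{P'}-\tau_P=x^T(\beta_{P'}-\beta_P),\qquad\|\beta_{P'}-\beta_P\|\le n^{-1/2},\qquad\gamma_P=0.$$
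Suppose also that $\gamma_{P'}$ satisfies the conditions of (F2).

The first sums in (15) for $P$ and $P'$ differ by a variable with second moment at most $C/n$. Given all covariates, the divergence between the two samples has expectation at most $1/2$. By (F2) and Markov's inequality, for large $K_0$, there is a covariate event of probability at least $c$ on which $|\Xi_{P'}-\Xi_P|\ge cb_n$ and the divergence is at most $C$. Applying (F1) conditionally on the covariates gives the lower bound $cb_n$.

**Step 3: the class $\mathcal P_r$ for $r\le1/2$.** Use the Gaussian design. Put $\omega=\eta_n^{-1/q}$, $a=\omega^{-r}$ and
$$\chi(x)=x_2\sin(\omega x_1)e^{-(x_1^2+x_2^2)/2}.$$
For $t\in\{0,n^{-1/2}\}$, let
$$\tau_t(x)=x_1\cos t+x_2\sin t+a\chi(x).$$
The function $\chi$ is odd in each of $x_1$ and $x_2$, so $E[X\chi]=0$. Hence $S=X_1\cos t+X_2\sin t$.

Put $V=-X_1\sin t+X_2\cos t$. Gaussian integration over $V$ gives $m(s)=s+g_t(s)$, where
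$$g_t(s)=\frac{a\sin t}{\sqrt2}\,e^{-s^2/2-\omega^2\sin^2t/4}\Big\{s\sin(\omega s\cos t)-\frac{\omega\cos t}2\cos(\omega s\cos t)\Big\}.$$
We have $\omega n^{-1/2}\le1$ and $a\omega n^{-1/2}=\omega^{-q}=\eta_n$. Thus $|g_t^{(j)}|\le C\eta_n\omega^j\le C$ for $j\le q$. Since $\chi$ is bounded, Assumptions 1 and 2 hold.

The vector $\xi(s)$ is $aE[V\chi|S=s]$ times a fixed unit vector. Therefore $\|\xi\|\le Ca$ and $\|\xi'\|\le Ca\omega$. Take $\zeta_h=0$ if $h\omega\ge1$, and $\zeta_h=f\xi$ otherwise. The integral in Assumption 3 is at most $Ca^2\min(1,h^2\omega^2)\le Ch^{2r}$. Both laws thus belong to $\mathcal P_r$.

Because $E[X|S]$ is affine and $E[X\chi]=0$, we have $E[Xg_t(S)]=0$. It follows that $\theta_0=0$ and $\gamma=g_t(S)$. For $t=0$ this function vanishes. For $t=n^{-1/2}$ and large $n$, it satisfies $|g_t|\ge c\eta_n$ on the set
$$\{s\in[-1,1]:|\cos(\omega s\cos t)|\ge1/2\},$$
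whose measure is bounded below. By (F3), the conditions of Step 2 hold.

**Step 4: the class $\mathcal P_*$.** Let $(X_1,X_2)$ be uniform on the circle of radius $\sqrt2$, and let $X_3,\dots,X_p$ be independent fair signs. For $t\in\{0,\eta_n\}$, put
$$U=X_1\cos t+X_2\sin t,\qquad \tau_t=X_3+\eta_nU+X_2X_3.$$
The product $X_2X_3$ is orthogonal to $X$, so $S=X_3+\eta_nU$. The two coefficient vectors differ by at most $\eta_n^2=n^{-1/2}$.

For large $n$, we have $|S|\ge1/2$, and $S$ determines $(X_3,U)$. Since $E[X_2|U]=U\sin t$,
$$m(S)=S+X_3U\sin t=S+\frac{\sin t}{\eta_n}(|S|-1).$$
Replace $|s|$ by a fixed smooth function that agrees with it for $|s|\ge1/2$. This verifies Assumption 1(iii). Parts (i) and (ii) follow from boundedness and independence.

The term $X_3U$ is orthogonal to $X$, so $\gamma=X_3U\sin t$. Finally, $E[U^2XX^T]$ has eigenvalues in $\{1/2,1,3/2\}$. Hence $Ew^2\gamma^2\ge(\sin^2t)/2$, and Step 2 applies.

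**Step 5: the class $\mathcal P_r$ for $r\ge1/2$.** Let the covariates be independent and uniform on $[-\sqrt3,\sqrt3]$. Fix a nonzero smooth function $\psi$, supported in $(0,1)$ and orthogonal to $1,s,s^2$. Put $J=\lceil n^{1/(2q+1)}\rceil$ and $\psi_j(s)=J^{-q}\psi(Js-j+1)$ for $1\le j\le J$. With independent fair signs $\vartheta_j$, take
$$\tau=X_1+\sum_j\vartheta_j\psi_j(X_1).$$
Then $S=X_1$, $\xi=0$ and $\gamma=\sum_j\vartheta_j\psi_j(S)$. All these laws belong to $\mathcal P_1$. Up to a statistic,
$$\Xi_P=\sum_j\vartheta_jQ_j,\qquad Q_j=\sum_i\ell_iw_i\psi_j(S_i).$$
Write $\Theta=\sum_jQ_j^2$. By (F2) and (F3), averaged over the signs,
$$E\Theta\ge cb_n^2,\qquad E\Theta^2\le E\Big(\sum_j\vartheta_jQ_j\Big)^4\le Cb_n^4.$$

Draw $\vartheta'$ from the posterior, independently of $\vartheta$ given the data. Given the covariates, the likelihood factorizes over the cells $((j-1)/J,j/J)$. So the differences $\vartheta_j-\vartheta_j'$ are conditionally independent and symmetric.

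By Chernoff's bound, with probability $1-o(1)$ every cell contains at most $n/J$ labeled points. On this event the divergence between $\vartheta_j=1$ and $\vartheta_j=-1$ is at most $CnJ^{-2q-1}\le C$. By (F1), $\vartheta_j\ne\vartheta_j'$ then has conditional probability at least $c$. By Cauchy–Schwarz, the complementary event contributes $o(b_n^2)$ to $E\Theta$.

Thus $Q^*=\sum_j(\vartheta_j-\vartheta_j')Q_j$ satisfies $E(Q^*)^2\ge cb_n^2$ and $E(Q^*)^4\le CE\Theta^2\le Cb_n^4$. The Paley–Zygmund inequality gives $P(|Q^*|\ge cb_n)\ge c$. The pairs $(\vartheta,\text{data})$ and $(\vartheta',\text{data})$ have the same law. Hence every statistic satisfies
$$P(|\hat\Xi-\Xi_P|\ge x)\ge\tfrac12P(|Q^*|\ge2x).$$
This gives the lower bound $cb_n$ and completes the proof. ∎

### S6 | Proof of Corollary 1

The difference $R^\circ(T)-R(T)$ is centered with variance at most $Cn/M$. Also,
$$\sqrt{n/M}+\rho\asymp\sqrt{n/M}+\sqrt{p/n}+\eta_n.$$
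Theorem 1 therefore gives the upper bound. Theorem 2 gives the lower bound whenever $\rho$ exceeds a large multiple of $\sqrt{n/M}$. It remains to prove a lower bound of order $\sqrt{n/M}$.

Use the design and the function $\psi$ of Step 5, with $\tau=X_1+\psi(X_1)$. Multiply the density of $X_1$ by $1+t\psi$, where $t\in\{0,M^{-1/2}\}$. Under both laws, $\Gamma=I$ and $S$ is an affine function of $X_1$ with slope $1+O(t)$ and intercept $O(t)$. Hence $\nu=\tau$ and $\xi=0$, and both laws belong to $\mathcal P_1$.

The function $\varphi=X(W-\tau)$ is the same under the two laws. Their intercepts differ by $t\int\psi^2/(2\sqrt3)\asymp M^{-1/2}$. The divergence between the full samples is at most $CMt^2\le C$. Fact (F1) now gives the claim. ∎
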